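# Monoidal strengthening and semicontinuous hulls in MIQCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Chmiela, Muñoz and Serrano strengthened an intersection cut for the constraint $\|x\|^2+1\le\|y\|^2$ by means of a monoid that is not discrete. We ask which part of the integrality requirements such a strengthening uses. We work with the *lifting set* of the cut, in which arbitrary continuous columns are aggregated into one variable. If the integer variables are relaxed to $\{0\}\cup[1,\infty)$, we show that a one-parameter family of monoidally strengthened inequalities describes the closed convex hull of this set. The result holds whenever the complement of the constraint set $S$ has bounded convex parallel sections and the cut comes from an $S$-free cone touching $S$. For the quadratic constraint above, the known cut is the first member of the family, and the hull has a formulation with one three-dimensional second-order cone per variable. In contrast, optimizing over the integer lifting set is NP-hard. We also determine, for every choice of rays, the split rank of the known cut relative to the continuous hull of the lifting set. With $k$ integer variables its largest value is $\lceil\log_2(k+1)\rceil$.

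**Keywords** MIQCP · monoidal strengthening · semicontinuous variables · split rank

## 1 Introduction

Intersection cuts [14,1] are a general tool for separating a point from a non-convex constraint. Their input is a closed set $S$, a point $f\notin S$, and a relation

$$f+\sum_{j=1}^k r^js_j\in S,\qquad s\ge 0,\qquad s_j\in\mathbb Z\quad(j\in I),\tag{1.1}$$

usually read off a simplex tableau. Suppose that $\phi$ is sublinear and that $C=\{z:\phi(z-f)\le1\}$ is *$S$-free*, meaning that its interior does not meet $S$. Then $\sum_j\phi(r^j)s_j\ge1$ is valid for (1.1). For a single quadratic inequality, maximal $S$-free sets were constructed in [9], and their characterization was completed in [8].

For the constraint $\|x\|^2+1\le\|y\|^2$ and the set $C$ of [9], Chmiela, Muñoz and Serrano [3] used *monoidal strengthening* [2] to improve this cut to

$$\sum_{j\notin I}\phi(r^j)s_j+\sum_{j\in I}\psi(r^j)s_j\ge1,\tag{1.2}$$

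with an explicit function $\psi\le\phi$. They also proved *unique lifting*: no coefficient $\psi(r^j)$ can be lowered if the cut is to remain valid for arbitrary continuous columns.

Their monoid has an unusual feature. The classical monoids of [2] consist of lattice points, whereas this one contains the whole half-line $[1,\infty)m$ with each element $m$. Hence (1.2) cannot distinguish an integer variable from a *semicontinuous* one, that is, a variable in $\{0\}\cup[1,\infty)$. This raises the question that we study:

*What does this strengthening convexify, and how much integer reasoning is it worth?*

To answer it, we slide the apex of the cone $C$ towards and past $f$, widen the cone as it moves, and strengthen each of the resulting inequalities. This family turns out to contain all the information that semicontinuity provides.

**Contributions** Our results concern the lifting set, defined in Section 2, which is the model in which the coefficients of (1.2) are optimal.

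1. We describe its closed convex hull for semicontinuous variables. We assume only that the complement of $S$ has bounded convex parallel sections and that $C$ is an $S$-free cone touching $S$ (Theorem 3.1). As a by-product, we obtain a short proof of unique lifting for a class of non-quadratic constraints that contains the case of [3] (Corollary 3.1).
2. In the quadratic setting of [3], we give a second-order cone formulation of this hull of size $O(k)$ (Theorem 4.1). It implies (1.2) and can be strictly stronger, even if no variable is integer.
3. In the same setting, we show that the integer and semicontinuous hulls differ by a sharp factor of 2, in a sense made precise in Theorem 5.1, and that optimizing over the former is NP-hard.
4. We compute the split rank of (1.2), relative to the continuous hull of the lifting set, for every instance (Theorem 6.1). Unlike the Gomory mixed-integer cut, (1.2) is in general not a split cut. It does, however, follow from one continuous quadratic constraint (Proposition 6.1).

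Our inequalities are valid for (1.1), but we do not claim that they describe the convex hull of (1.1) itself. The variables have no upper bounds throughout.

## 2 Monoidal strengthening and the lifting set

Let $S\subseteq\mathbb R^n$ be closed and let $C$ be a closed convex $S$-free cone with $C\cap S\ne\emptyset$ and $f\in\operatorname{int}C$. We place the origin at the apex of $C$ and use the representation

$$\phi(r)=\min\{\tau: r+\tau f\in C\},$$

which is the one used in [3, Proposition 5.2]. This function is finite and sublinear. It satisfies $\phi(r+\tau f)=\phi(r)-\tau$ and $\operatorname{int}C=\{\phi<0\}$.

A *monoid* $M$ is a set that contains $0$ and is closed under addition. Balas and Jeroslow [2] showed that, if $C$ is $(S+M)$-free, then the coefficient $\phi(r)$ of every integer variable can be replaced by $\inf_{m\in M}\phi(r+m)$. In the other direction, setting one integer variable to 1 shows that no coefficient that is valid for arbitrary continuous columns can be smaller than

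$$\pi_1(r)=\sup\{1-\phi(z): f+z+r\in S\}.$$

Thus lifting is unique if all integer variables can receive the coefficient $\pi_1$ simultaneously. The function $\pi_1$ is governed by the set of admissible translations

$$T=\{z: z+C\text{ is }S\text{-free}\}.$$

This set is closed and satisfies $C\subseteq T$ and $T+C\subseteq T$.

**Lemma 2.1** *We have $\pi_1(r)\le\tau$ if and only if $r+\tau f\in T$. Moreover, $\pi_1\ge0$ on $S$, $\pi_1(0)=0$, and*

$$\pi_1(r+\tau f)=\pi_1(r)-\tau,\qquad \pi_1(r+r')\le\pi_1(r)+\phi(r').\tag{2.1}$$

*Proof* We have $r+\tau f\notin T$ if and only if some point $f+z+r\in S$ lies in $r+\tau f+\operatorname{int}C$. The latter means $\phi(z+(1-\tau)f)<0$, that is, $\tau<1-\phi(z)$. This proves the equivalence, and (2.1) follows from it and from $T+C\subseteq T$.

Taking $z=-f$ gives $\pi_1\ge0$ on $S$. Finally, for $p\in C\cap S$ we get $0\le\pi_1(p)\le\pi_1(0)+\phi(p)\le\pi_1(0)\le0$. ∎

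In particular, $\pi_1$ is continuous, $\pi_1\le\phi$, and the interior of $T$ does not meet $S$.

Given rays $r^1,\dots,r^k$ and a domain $D=D_1\times\dots\times D_k\subseteq\mathbb R^k_+$, we define the *lifting set*

$$X(D)=\Big\{(\sigma,s)\in\mathbb R\times D:\ \sigma+\pi_1\Big(\sum_j r^js_j\Big)\ge1\Big\}.$$

We always take $D_j=\mathbb R_+$ for $j\notin I$. We write $X_{\mathbb Z}\subseteq X_{\rm sc}\subseteq X_{\mathbb R}$ for the sets obtained by taking, for $j\in I$, the domain $\mathbb Z_+$, $\{0\}\cup[1,\infty)$ and $\mathbb R_+$, respectively.

To interpret $\sigma$, add continuous columns $\tilde r^i$ with variables $\tilde s_i\ge0$ to (1.1), and put $\sigma=\sum_i\phi(\tilde r^i)\tilde s_i$. By the definition of $\pi_1$, an inequality $\sigma+\alpha^{\mathsf T}s\ge\beta$ is valid for $X_{\mathbb Z}$ if and only if it is valid for every such extension of (1.1). Setting $\sigma=0$ gives an inequality for (1.1) itself. Classical lifting deals with $\beta=1$. We are interested in all right-hand sides.

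Several earlier ideas are close to ours. De Farias [4] derived cuts for mixed-integer linear programs from semicontinuous relaxations. Tawarmalani, Richard and Chung [13] studied sets whose hull is generated by their restrictions to orthogonal subspaces, and Theorem 3.1 establishes this *convex extension property* for lifting sets. Perspective formulations whose multipliers sum to at most 1 and are bounded by on/off variables were given by Han and Gómez [7] for convex low-rank functions. The formulation of Theorem 4.1 has the same shape.

For non-convex constraints, Santana and Dey [10] showed that the hull of a quadratic equation over a polytope is second-order cone representable. Their construction is for continuous variables and has exponential size in general. Serrano [12] strengthened cuts for factorable constraints using the integrality of one variable at a time.

## 3 The general case: convex sections

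We write points of $\mathbb R^n$, $n\ge2$, as $z=(t,y)$ and call $t=t(z)\in\mathbb R$ the *height* of $z$. A *section* of a set consists of its points at a given height. In this section we assume:

**(A)** Every section of $U=\mathbb R^n\setminus S$ is convex and bounded.

A nonzero vector of $C$ of height 0 would produce an unbounded section through $f$. Hence, after replacing $t$ by $-t$ if necessary, $t>0$ on $C\setminus\{0\}$.

**Lemma 3.1** *The sections of $T$ are convex and bounded, and $t$ is bounded from below on $T$.*

*Proof* The first claim follows from $T=\bigcap_{c\in\operatorname{int}C}(U-c)$. If $z\in T$ has height $-\theta<0$, then the section of $U$ at height 0 contains a translate of $\theta(\operatorname{int}C\cap\{t=1\})$. This bounds $\theta$. ∎

The main idea is as follows. A sum of several moves is an average of single moves, each prolonged until it reaches the height of the sum. A semicontinuous move can always be prolonged.

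**Lemma 3.2** *Let each $D_j$ be $\mathbb R_+$ or $\{0\}\cup[1,\infty)$. Suppose that $z+\theta m^j\in T$ for all $j$ and all $\theta\in D_j$. Then $z+\sum_js_jm^j\in T$ for all $s\in D$.*

*Proof* By Lemma 3.1, each $m^j$ has positive height or is zero. Discard the indices with $s_jm^j=0$. If none remains, the claim is $z\in T$, which holds. Otherwise, let

$$\lambda_j=\frac{s_j\,t(m^j)}{\sum_is_i\,t(m^i)}\in(0,1].$$

Then $s_j/\lambda_j\in D_j$, so the points $z+(s_j/\lambda_j)m^j$ belong to $T$. They have a common height, and $z+\sum_js_jm^j$ is their convex combination with weights $\lambda_j$. Lemma 3.1 gives the result. ∎

For $\delta\ge0$, define

$$\phi_\delta(r)=\sup_{\theta>0}\frac{\pi_1(\theta r)-\delta}{\theta},\qquad \psi_\delta(r)=\sup_{\theta\ge1}\frac{\pi_1(\theta r)-\delta}{\theta}.\tag{3.1}$$

Both values are at most $\phi(r)$, and both are non-increasing in $\delta$.

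**Theorem 3.1** *Let $S$, $C$ and $f$ be as in Section 2, and assume (A). Then $\operatorname{cl\,conv}X_{\rm sc}$ is described by $s\ge0$ and*

$$\sigma+\sum_{j\notin I}\phi_\delta(r^j)s_j+\sum_{j\in I}\psi_\delta(r^j)s_j\ge1-\delta\qquad\text{for all }\delta\ge0.\tag{3.2}$$

*It equals the closed convex hull of the* axis points *of $X_{\rm sc}$, that is, the points with at most one nonzero $s_j$.*

*Proof* Fix $\delta\ge 0$, let $\alpha_j$ be the coefficient of $s_j$ in (3.2), and put $m^j=r^j+\alpha_jf$. For $\theta\in D_j$ we have $\pi_1(\theta r^j)\le\delta+\alpha_j\theta$. By Lemma 2.1, this says that $\delta f+\theta m^j\in T$. Lemma 3.2 gives $\delta f+\sum_js_jm^j\in T$ for all $s\in D$, that is,

$$\pi_1\Big(\sum_jr^js_j\Big)\le\delta+\alpha^{\mathsf T}s.$$

Hence (3.2) is valid.

Conversely, let $\alpha_0\sigma+\alpha^{\mathsf T}s\ge\beta$ be any inequality that is valid for the axis points. As $\sigma$ can be increased freely, $\alpha_0\ge0$. If $\alpha_0=0$, then $\beta\le0$ and $\alpha\ge0$, so the inequality follows from $s\ge0$. Otherwise, scale so that $\alpha_0=1$. The point $(1,0)$ shows that $\delta:=1-\beta\ge0$. The points $(1-\pi_1(\theta r^j),\theta e_j)$ with $\theta\in D_j$ show that $\alpha_j$ is at least the coefficient of $s_j$ in (3.2). Thus the inequality follows from (3.2) and $s\ge0$. ∎

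Taking $I=\emptyset$ describes $\operatorname{cl\,conv}X_{\mathbb R}$.

*Remark 3.1* The inequalities (3.2) arise from monoidal strengthening. Let

$$K_\delta=\{m:\delta f+\theta m\in T\ \ \forall\theta\ge0\},\qquad M_\delta=\{m:\delta f+\theta m\in T\ \ \forall\theta\ge1\}.$$

By Lemma 3.2, $K_\delta\supseteq C$ is a convex cone and $M_\delta\supseteq K_\delta$ is a monoid. Furthermore, $\delta f+K_\delta+M_\delta\subseteq T$. Lemma 2.1 gives

$$\phi_\delta(r)=\min\{\tau:r+\tau f\in K_\delta\},\qquad\psi_\delta(r)=\inf_{m\in M_\delta}\phi_\delta(r-m).$$

So, for $\delta<1$ and $\sigma=0$, inequality (3.2) is a multiple of the intersection cut of $\delta f+K_\delta$, strengthened with the monoid $-M_\delta$. For $\delta\ge1$ the formula is the same, but the inequality no longer separates $f$.

**Corollary 3.1** *Let $\|\cdot\|$ be any norm, and let $g:\mathbb R\to\mathbb R$ be convex with $g(t)\ge t$ for all $t$ and $g(1)=1$. Let $S=\{\|y\|\ge g(t)\}$, $C=\{\|y\|\le t\}$ and $f\in\operatorname{int}C$. Then*

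$$T=\{(t,y):\|y\|\le G(t)\},\qquad G(t)=\begin{cases}t&\text{if }t\le1,\\ g(t)&\text{if }t\ge1.\end{cases}\tag{3.3}$$

*The set $T$ is a monoid, $\psi_0=\pi_1$, and lifting is unique.*

*Proof* The function $G$ is convex, $G\le g$, and $G(t)-t$ is non-decreasing. If $\|y\|\le G(t)$ and $\|y'\|<t'$, then

$$\|y+y'\|<G(t)+t'\le G(t+t')\le g(t+t'),$$

so $(t,y)\in T$. If $\|y\|>G(t)$, let $t'=\max\{1-t,0\}$ and choose $y'$ of norm $t'$ with $\|y+y'\|=\|y\|+t'$. Then $\|y+y'\|>g(t+t')$. Hence $(t,y)+C$ meets the interior of $S$, and $(t,y)\notin T$. This proves (3.3).

Since $G$ is convex and $G(0)=0$, we have $\theta T\subseteq T$ for $\theta\ge1$. Thus $T=M_0$ and $\psi_0=\pi_1$. By (3.2) with $\delta=0$, all integer variables can receive the coefficient $\pi_1$ simultaneously. ∎

## 4 The quadratic case: a conic formulation

### 4.1 A normal form

The procedure of [3, Section 7] applies to constraints that an affine map takes to $\|x\|^2+1\le\|y\|^2$. The point $(\bar x,\bar y)$ to be separated must have $\bar x\ne0$, and

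$$C=\{(x,y):\eta\|y\|\le\bar x^{\mathsf T}x+1\},\qquad\eta=\sqrt{1+\|\bar x\|^2}.$$

Put $t=(\bar x^{\mathsf T}x+1)/\eta^2$ and $\gamma=1/\|\bar x\|^2$. Let $w$ be the component of $x/\eta$ orthogonal to $\bar x$, and rename $y/\eta$ as $y$. Then $C=\{\|y\|\le t\}$, and the constraint becomes

$$t^2+\gamma(t-1)^2+\|w\|^2\le\|y\|^2.$$

The function $\phi$ does not depend on $w$, so projecting $w$ out changes neither $\pi_1$ nor the lifting set.

**For the rest of the paper** we therefore fix $\gamma>0$, write $\langle z,z'\rangle=tt'-y^{\mathsf T}y'$, and take

$$q(z)=\gamma(t-1)^2+\langle z,z\rangle,\qquad S=\{q\le0\},\qquad C=\{\|y\|_2\le t\},\qquad f\in\operatorname{int}C.\tag{4.1}$$

This is Corollary 3.1 with $g(t)=\sqrt{t^2+\gamma(t-1)^2}$. The function $\psi$ in (1.2) equals $\pi_1$ by [3, Theorem 6.1], and we write $\psi$ from now on. Thus (1.2) is the member $\delta=0$ of (3.2). Here we use $\phi_0=\phi$, which follows from Lemma 4.1 below.

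### 4.2 The formulation

For every ray $r$, the point $r+\phi(r)f$ lies on the boundary of $C$. We can therefore write

$$r+\phi(r)f=\rho p,\qquad\rho\ge0,\quad t(p)=1,\quad\langle p,p\rangle=0.\tag{4.2}$$

The point $p$ is a point at which $C$ touches $S$. Define

$$Q_p=\big\{(u,v,\lambda):\ v,\lambda\ge0,\ \ \gamma(u-t(f)v-\lambda)^2\le v\,\big(2\langle p,f\rangle u-\langle f,f\rangle v\big)\big\}.$$

The last factor is non-negative on $Q_p$. This is clear if $v>0$, while $v=0$ forces $u=\lambda\ge 0$, and $\langle p,f\rangle>0$. Hence $Q_p$ is a rotated second-order cone intersected with $\{\lambda\ge0\}$. Expanding $q$ shows that

$$(u,v,1)\in Q_p\iff v\ge0\ \text{ and }\ up-vf\in S.\tag{4.3}$$

**Lemma 4.1** *Let $r$, $\rho$ and $p$ be as in (4.2), and let $\chi_r(\theta)=\psi(\theta r)$ for $\theta\ge0$. Then*

$$\chi_r(\theta)\ge\theta\phi(r)-v\iff(u,v,1)\in Q_p\text{ for some }u\ge\rho\theta.$$

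*The function $\chi_r$ is concave, and it is differentiable on $(0,\infty)$. Moreover, $\chi_r(\theta)=\theta\phi(r)$ if and only if $\rho\theta\le1$.*

*Proof* See Appendix A.1.

**Theorem 4.1** *In the setting (4.1), let $\rho_j$ and $p^j$ correspond to $r^j$ as in (4.2). Then $\operatorname{cl\,conv}X_{\rm sc}$ is the projection onto $(\sigma,s)$ of the set defined by*

$$\sigma+\sum_{j=1}^k\big(\phi(r^j)s_j-v_j\big)\ge1,\tag{4.4a}$$

$$(u_j,v_j,\lambda_j)\in Q_{p^j},\qquad u_j\ge\rho_js_j,\qquad s_j\ge0\qquad(j=1,\dots,k),\tag{4.4b}$$

$$\sum_{j=1}^k\lambda_j\le1,\tag{4.4c}$$

$$\lambda_j\le s_j\qquad(j\in I).\tag{4.4d}$$

*Proof* See Appendix A.2.

The index set $I$ enters only through the linear inequalities (4.4d). Without them we obtain $\operatorname{cl\,conv}X_{\mathbb R}$. The next example shows that even this continuous hull can be much stronger than (1.2).

*Example 4.1* Take $x^2+1\le y^2$ and $(\bar x,\bar y)=(1,0)$, so that $\gamma=1$ and $f=(1,0)$. The tangent to $g$ at $t=4$ is $\frac75(t-\frac37)$. Hence

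$$K_{3/7}=\{|y|\le\tfrac75t\},\qquad\phi_{3/7}(t,y)=\tfrac57|y|-t.$$

For $r^1=(\frac34,1)$ and $r^2=(\frac34,-1)$ we have $\phi(r^j)=\psi(r^j)=\frac14$. So (1.2) reads $s_1+s_2\ge4$, whether or not the variables are integer. With $I=\emptyset$, $\sigma=0$ and $\delta=\frac37$, inequality (3.2) reads $-\frac1{28}(s_1+s_2)\ge\frac47$. Thus (4.4) proves that (1.1) is infeasible.

## 5 Integer versus semicontinuous variables

We now measure what is lost by relaxing $\mathbb Z_+$ to $\{0\}\cup[1,\infty)$. Nothing is lost at right-hand side 1, which is the case studied in [3]. For smaller right-hand sides the two sets behave differently.

**Theorem 5.1** *Consider the setting (4.1).*

1. *If $\sigma+\alpha^{\mathsf T}s\ge1-\delta$ is valid for $X_{\mathbb Z}$, then $\delta\ge0$ and $\sigma+\alpha^{\mathsf T}s\ge1-2\delta$ is valid for $X_{\rm sc}$. The factor 2 cannot be lowered, even for $k=1$.*
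2. *It is NP-hard to decide whether $X_{\mathbb Z}$ meets a given rational closed halfspace, even for the fixed $S$, $C$ and $f$ of Example 4.1.*

*Proof* (1) The point $(1,0)$ gives $\delta\ge0$. The function $e(\theta)=\chi_{r^j}(\theta)-\alpha_j\theta$ is concave and vanishes at 0. If $j\notin I$, then $e\le\delta$ on $\mathbb R_+$. If $j\in I$, then $e\le\delta$ on $\mathbb Z_+$, so for $\theta\ge1$,

$$e(\theta)\le\frac{\theta}{\lfloor\theta\rfloor}\,e(\lfloor\theta\rfloor)\le2\delta.$$

The weakened inequality therefore holds at all axis points of $X_{\rm sc}$. By Theorem 3.1 it is valid.

For sharpness, take one integer variable with ray $r=\rho p$, where $p$ is as in (4.2) and $\frac12<\rho<1$. By Lemma 4.1, $\chi_r(1)=\chi_r(1/\rho)=0$ and $\delta:=-\chi_r(2)>0$. Concavity gives $\chi_r(\theta)\le\delta-\delta\theta$ for $\theta\in\mathbb Z_+$, so $\sigma-\delta s\ge1-\delta$ is valid for $X_{\mathbb Z}$. At $(1,1/\rho)\in X_{\rm sc}$ the left-hand side equals $1-\delta/\rho$. Now let $\rho\to\frac12$.

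(2) Given positive integers $c_0,\dots,c_k$, it is NP-complete to decide whether $\sum_{j\ge1}c_js_j=c_0$ has a solution in $\mathbb Z^k_+$ [11, Chapter 18]. Let $r=(4,5)$ and $r^j=(c_j/c_0)r$, and let all variables be integer.

For $\theta\ge0$, the point $\theta r+\frac37(1-\theta)f$ lies on the tangent of Example 4.1. It is on the boundary of $T$ for $\theta=1$ and in the interior of $T$ otherwise, because $G$ is convex and strictly convex near $t=4$. Hence $\chi_r(\theta)\le\frac37(1-\theta)$, with equality only for $\theta=1$. It follows that $X_{\mathbb Z}$ has a point with

$$\sigma-\frac37\sum_{j=1}^k\frac{c_j}{c_0}s_j\le\frac47$$

if and only if the equation is solvable. ∎

## 6 The split rank of the strengthened cut

Monoidal strengthening of a one-row integer constraint yields the Gomory mixed-integer cut, which is a split cut. We now determine how many rounds of split cuts are needed in the quadratic case.

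The *split closure* of a closed convex set $P\subseteq\mathbb R^{1+k}$ is

$$\bigcap_{c,c_0}\operatorname{cl\,conv}\{(\sigma,s)\in P:\ c^{\mathsf T}s\le c_0\ \text{ or }\ c^{\mathsf T}s\ge c_0+1\},$$

where $c_0\in\mathbb Z$ and $c\in\mathbb Z^k$ is supported on $I$. Let $P_0=\operatorname{cl\,conv}X_{\mathbb R}$, and let $P_{\ell+1}$ be the split closure of $P_\ell$. The *split rank* of an inequality is the least $\ell$ for which it is valid for $P_\ell$. On the lifting set, the cut (1.2) reads

$$\sigma+\sum_{j\notin I}\phi(r^j)s_j+\sum_{j\in I}\psi(r^j)s_j\ge1.\tag{6.1}$$

Its rank depends on one number per ray, the intercept of the tangent to $\chi_r$ at 1:

$$\delta(r)=\chi_r(1)-\chi_r'(1).$$

**Lemma 6.1** *Let $z=r+\psi(r)f$ and $t=t(z)$. If $t\le1$, then $\psi(r)=\phi(r)$ and $\delta(r)=0$. If $t>1$, then $\psi(r)<\phi(r)$ and*

$$\delta(r)=\frac{\gamma(t-1)}{\gamma(t-1)\,t(f)+\langle z,f\rangle}>0.$$

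*Furthermore, $\psi_a(r)=\psi(r)-a$ for $0\le a\le\delta(r)$, and $\psi_a(r)=\phi_a(r)$ for $a\ge\delta(r)$.*

*Proof* See Appendix A.3.

**Theorem 6.1** *In the setting (4.1), let $N$ be the cardinality of $\{0\}\cup\{\delta(r^j):j\in I\}$. The split rank of (6.1) is exactly $\lceil\log_2N\rceil$. Moreover,*

$$P_{\lceil\log_2N\rceil}\subseteq\operatorname{cl\,conv}X_{\rm sc}.$$

The lower bound adapts the halving argument that Dey [5] used for lattice-free intersection cuts.

*Proof* Write $\delta_j=\delta(r^j)$.

*Upper bound.* For $0\le a\le b$, let $E(a,b)$ be the inequality

$$\sigma+\sum_j\alpha_j(a,b)s_j\ge1-a,\qquad\alpha_j(a,b)=\begin{cases}\psi_a(r^j)&\text{if }j\in I\text{ and }\delta_j\le b,\\ \phi_a(r^j)&\text{otherwise.}\end{cases}$$

By Lemma 6.1, all coefficients of $E(a,a)$ equal $\phi_a(r^j)$, so $E(a,a)$ is valid for $P_0$.

Fix $\delta\ge0$. Let $d_1<\dots<d_{N'}$ list $\delta$ together with the values $\delta_j>\delta$, $j\in I$. Then $N'\le N$, and $E(d_1,d_{N'})$ is the member $\delta$ of (3.2).

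We claim that, for $i\le l<h$, one split derives $E(d_i,d_h)$ from $E(d_i,d_l)$, $E(d_{l+1},d_h)$ and $s\ge0$. Let $J=\{j\in I:d_{l+1}\le\delta_j\le d_h\}$ and split on $s(J)=\sum_{j\in J}s_j$.

- Suppose $s(J)\le0$. Then $s_j=0$ for $j\in J$, and $E(d_i,d_h)$ coincides with $E(d_i,d_l)$.
- Suppose $s(J)\ge1$. The difference $\alpha_j(d_i,d_h)-\alpha_j(d_{l+1},d_h)$ is non-negative for every $j$. By Lemma 6.1, it equals $d_{l+1}-d_i$ for $j\in J$. Hence the left-hand side of $E(d_i,d_h)$ is at least $1-d_{l+1}+(d_{l+1}-d_i)s(J)\ge1-d_i$.

This proves the claim. Bisecting the list recursively shows that $E(d_1,d_{N'})$ has rank at most $\lceil\log_2N'\rceil$. The case $\delta=0$ is (6.1), and Theorem 3.1 gives the inclusion.

*Lower bound.* For each positive value among the $\delta_j$, $j\in I$, select one index attaining it. Add a dummy index 0 with $r^0=0$, $e_0=0$ and $\delta_0=0$. Call the resulting set of $N$ indices $\mathcal J$, and define

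$$\xi^j(\theta)=\big(1-\chi_{r^j}(\theta),\ \theta e_j\big)\in X_{\mathbb R},\qquad\xi^j=\xi^j(1).$$

Each $\xi^j$ belongs to $X_{\mathbb Z}$, hence to every $P_\ell$, and satisfies (6.1) with equality.

For distinct $i,j\in\mathcal J$ and $\mu$ near $\frac12$, consider

$$\mu\,\xi^i\Big(\frac1{2\mu}\Big)+(1-\mu)\,\xi^j\Big(\frac1{2(1-\mu)}\Big)\in P_0.$$

Its $s$-part is constantly $(e_i+e_j)/2$. At $\mu=\frac12$ the point is $(\xi^i+\xi^j)/2$, and the derivative of its $\sigma$-coordinate is $\delta_j-\delta_i\ne0$. Thus, for a sufficiently small $\varepsilon>0$, the points

$$w_J=\frac1{|J|}\Big(\sum_{j\in J}\xi^j-(\varepsilon,0)\Big),\qquad\emptyset\neq J\subseteq\mathcal J,$$

belong to $P_0$ whenever $|J|=2$.

We show by induction that $w_J\in P_\ell$ whenever $|J|>2^\ell$. For $\emptyset\ne J'\subseteq J$, the point $w_J$ is a convex combination of $w_{J'}$ and the points $\xi^j$, $j\in J\setminus J'$. This settles $\ell=0$.

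Now let $|J|>2^{\ell+1}$ and take any split. Every $\xi^j$ lies on one of its two sides. So one side contains the points $\xi^j$, $j\in J'$, for some $J'\subseteq J$ with $|J'|>2^\ell$. That side also contains $w_{J'}$, which is in $P_\ell$. Hence $w_J$ is a convex combination of points of $P_\ell$ that satisfy the disjunction. As the split was arbitrary, $w_J\in P_{\ell+1}$.

Since $w_{\mathcal J}$ violates (6.1), the cut is not valid for $P_\ell$ when $2^\ell<N$. ∎

In Example 4.1, the ray $(t,g(t))$ with $t>1$ has $\delta(r)=(t-1)/(2t-1)$. So $N=|I|+1$ occurs already for a hyperbola in the plane.

*Remark 6.1* The lower bound does not require infinitely many continuous columns. In the setting (4.1), add to (1.1) only the columns $-f$, $f$ and a point $p$ as in (4.2). The first two realize $\sigma$, with the variable of $f$ fixed at a large constant. For $j\in\mathcal J\setminus\{0\}$ and $\theta$ near 1, the point $\xi^j(\theta)$ is then feasible for the continuous relaxation. For the index 0, let $e_0$ be the unit vector of the column $p$, and replace $\chi_{r^0}$ by the local solution $\tau(\theta)$ of $q(\theta p+\tau f)=0$ with $\tau(1)=0$. Since $\tau'(1)=0$, the same proof applies to the continuous hull of this finite instance.

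Finally, all these rounds can be avoided by using the inequalities $s_j(s_j-1)\ge0$ *before* convexifying. This is a diagonal perturbation, a device that goes back to Hammer and Rubin [6].

**Proposition 6.1** *In the setting (4.1), let $t_j$ be the height of $r^j+\psi(r^j)f$, and let $\mu_j=2\gamma\max\{t_j-1,0\}$ for $j\in I$. Then (1.2) holds for every real vector $s\ge0$ with*

$$q\Big(f+\sum_jr^js_j\Big)-\sum_{j\in I}\mu_js_j(s_j-1)\le0.\tag{6.2}$$

*Proof* See Appendix A.4.

## A Missing proofs

We use the following observation. By (3.3), $T=\{F\ge0\}$ with $F(t,y)=G(t)-\|y\|$. Since $g'(1)=1$, the function $G$ is continuously differentiable and $G'\ge1$. A nonzero boundary point $z=(t,y)$ of $T$ has $y\ne0$. So $F$ is continuously differentiable near $z$, and

$$\nabla F(z)^{\mathsf T}c\ge t'-\|y'\|>0\qquad\text{for all }c=(t',y')\in\operatorname{int}C.\tag{A.1}$$

If $t>1$, then also $q(z)=0$ and $\nabla q(z)=2g(t)\nabla F(z)$.

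### A.1 Proof of Lemma 4.1

Let $z=\rho\theta p-vf$. By (2.1), $\psi(z)=\chi_r(\theta)-\theta\phi(r)+v$. In view of (4.3), we must show that $\psi(z)\ge0$ if and only if $v\ge0$ and $up-vf\in S$ for some $u\ge\rho\theta$.

If such a $u$ exists, Lemma 2.1 gives

$$0\le\psi(up-vf)\le\psi(z)+\phi\big((u-\rho\theta)p\big)=\psi(z).$$

Conversely, suppose $\psi(z)\ge0$. Then $v=\phi(z)\ge\psi(z)\ge0$. Moreover, $z-\varepsilon f\notin T$ for all $\varepsilon>0$, so $F(z)\le0$. If $t(z)\ge1$, this means $z\in S$, and we take $u=\rho\theta$. Otherwise, take $u=\rho\theta+1-t(z)$. The point $up-vf$ has height 1, and it is not in $\operatorname{int}C$ because $\phi(up-vf)=v\ge0$. At height 1, every point outside $\operatorname{int}C$ belongs to $S$. This proves the equivalence.

The equivalence expresses the hypograph of $\chi_r$ as a linear image of a convex set, so $\chi_r$ is concave. Since $\psi\le\phi$, and $(u,0,1)\in Q_p$ exactly for $u=1$, it also gives the last claim.

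If $r\in\mathbb Rf$, then $\chi_r$ is linear. Otherwise, for $\theta>0$, the point $\theta r+\chi_r(\theta)f$ is a nonzero boundary point of $T$ that depends continuously on $\theta$. Differentiability follows from the implicit function theorem and (A.1) with $c=f$. ∎

### A.2 Proof of Theorem 4.1

Let $P$ be the projection of (4.4). It is convex. It is also closed, because bounded $(\sigma,s)$ forces all auxiliary variables to be bounded: $\lambda$ by (4.4c), $v$ by (4.4a), and then $u$ by the inequalities defining $Q_{p^j}$.

The set $P$ contains every axis point. For $s=0$, set all auxiliary variables to zero. If $s_j>0$, set $\lambda_j=1$ and $v_j=\phi(r^j)s_j-\chi_{r^j}(s_j)$, take $u_j$ from Lemma 4.1, and set the others to zero. By Theorem 3.1, $\operatorname{cl\,conv}X_{\rm sc}\subseteq P$.

For the reverse inclusion, take a solution of (4.4). Fix $\delta\ge0$ and let $\alpha_j$ be the coefficients in (3.2), so that $\chi_{r^j}(\theta)\le\delta+\alpha_j\theta$ on $D_j$. We claim that

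$$\phi(r^j)s_j-v_j\le\delta\lambda_j+\alpha_js_j.\tag{A.2}$$

If $\lambda_j>0$, then $s_j/\lambda_j\in D_j$ by (4.4d). Lemma 4.1, applied to $(u_j,v_j,\lambda_j)/\lambda_j$, bounds the left-hand side by $\lambda_j\chi_{r^j}(s_j/\lambda_j)$. This gives (A.2).

If $\lambda_j=0$, then $(1,0,1)+\theta(u_j,v_j,0)\in Q_{p^j}$ for all $\theta>0$. For large $\theta$ we have $\theta s_j\in D_j$, and Lemma 4.1 gives

$$\phi(r^j)s_j-v_j\le\frac{\chi_{r^j}(\theta s_j)}\theta\le\alpha_js_j+\frac\delta\theta.$$

Letting $\theta\to\infty$ yields (A.2).

Summing (A.2) and using (4.4a) and (4.4c), we obtain (3.2). Theorem 3.1 completes the proof. ∎

### A.3 Proof of Lemma 6.1

If $t\le1$, then $z\in C$, so $\psi(r)=\phi(r)$. By Lemma 4.1, $\chi_r$ is linear on $[0,1]$ and differentiable at 1. Hence $\delta(r)=0$.

If $t>1$, then $z\notin C$ because $g(t)>t$, so $\psi(r)<\phi(r)$. For $\theta$ near 1 we have $q(\theta r+\chi_r(\theta)f)=0$. Differentiating at 1 gives $\nabla q(z)^{\mathsf T}(z-\delta(r)f)=0$. Using $q(z)=0$, we compute

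$$\tfrac12\nabla q(z)^{\mathsf T}z=\gamma(t-1),\qquad\tfrac12\nabla q(z)^{\mathsf T}f=\gamma(t-1)\,t(f)+\langle z,f\rangle.$$

The second number is positive by (A.1). This proves the formula.

Finally, $\chi_r$ lies below its tangent at 1, so for $\theta>0$,

$$\frac{\chi_r(\theta)-a}{\theta}\le\psi(r)-a+\big(\delta(r)-a\big)\Big(\frac1\theta-1\Big),$$

with equality at $\theta=1$. If $a\le\delta(r)$, the supremum over $\theta\ge1$ is therefore attained at 1. If $a\ge\delta(r)$, the supremum over $0<\theta\le1$ is attained at 1, so the two suprema in (3.1) agree. ∎

### A.4 Proof of Proposition 6.1

Let $J=\{j\in I:t_j>1\}$, and write $z^j=r^j+\psi(r^j)f=(t_j,y^j)$ for $j\in J$. Suppose that $s\ge0$ violates (1.2) by $\varepsilon>0$. By Lemma 6.1, the coefficient of $s_j$ in (1.2) is $\phi(r^j)$ for every $j\notin J$. Hence

$$f+\sum_jr^js_j=c+\sum_{j\in J}s_jz^j,\qquad c=\varepsilon f+\sum_{j\notin J}s_j\big(r^j+\phi(r^j)f\big)\in\operatorname{int}C.$$

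Expanding and using $q(z^j)=0$, we find that the left-hand side of (6.2) equals

$$\gamma\big(t(c)+s(J)-1\big)^2+\langle c,c\rangle+\sum_{j\in J}s_j\nabla q(z^j)^{\mathsf T}c+2\sum_{\substack{i,j\in J\\ i<j}}s_is_j\big((1+\gamma)t_it_j-\gamma-(y^i)^{\mathsf T}y^j\big).$$

The second term is positive, and the third is non-negative by (A.1). For $j\in J$,

$$\|y^j\|^2+\gamma=(1+\gamma)t_j^2-2\gamma(t_j-1)\le(1+\gamma)t_j^2.$$

The Cauchy–Schwarz inequality for the vectors $(y^j,\sqrt\gamma)$ shows that the last term is non-negative as well. Thus $s$ violates (6.2). ∎
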